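# Estimating Conditional Rényi Information of Order Above One: Minimax Exponents for Hölder Densities and the Cost of Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well the conditional Rényi information $I_\alpha(X,Y|Z)$ of order $\alpha>1$ can be estimated. The density is supported in the unit cube of $\mathbb R^d$, lies in a sufficiently large Hölder ball of any smoothness $s>0$, and may vanish. Let $m=\min(\dim X,\dim Y)$. Uniformly consistent estimation is possible exactly when $\alpha<1+\frac{s+m}{s+2m}$, and we find the minimax exponent throughout this range. It has a phase governed by a lower-dimensional marginal. For $s\le2$ and large fixed $k$, the $k$ nearest neighbor estimator of Póczos and Schneider, with the sample split into quarters, is uniformly consistent exactly on the smaller range $\alpha<1+\frac{s+d}{s+2d}$. Without splitting it is uniformly consistent on the whole range, and it attains the minimax exponent when $s\le\min(2,m)$.

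## 1 Introduction

Conditional information measures the dependence between two variables that remains once a third is known. It is used to search for confounders and to learn graphical models. Póczos and Schneider [2012] proposed a nearest neighbor estimator of its Rényi version and proved consistency for densities bounded away from zero on their support. They left open how the convergence rate depends on $\alpha$ and on the dimensions, and how far their conditions can be relaxed. Their proof also needs four disjoint subsamples, one for each density in the formula. Their experiments suggested that using the whole sample for all four preserves consistency and saves a factor of four in sample size.

*Our aim* is to find how far these results can be improved for orders $\alpha>1$, for $s$-Hölder densities that are supported in the unit cube and may vanish. Write $d$ for the total dimension and $m$ for the smaller of the dimensions of $X$ and $Y$. On a large enough Hölder ball, no estimator is uniformly consistent once $\alpha$ reaches $\alpha_*=1+\frac{s+m}{s+2m}$. Below this order the minimax error is $N^{-\theta}$ up to logarithms, where

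$$
\theta=\min\left\{\frac12,\quad \frac{s\,(2-\alpha)}{s+d},\quad \frac{s}{s+d-m}\cdot\frac{\alpha_*-\alpha}{\alpha_*-1}\right\}.\tag{1}
$$

The third term comes from a marginal of dimension $d-m$. A marginal is easier to estimate than the joint density, yet near $\alpha_*$ it is the bottleneck. In our hard instances the dependence is carried by a chain of narrow peaks of known shape. A faint background, located elsewhere, changes the marginal that weights these peaks, and the sample cannot resolve it.

Splitting can cost much more than a factor of four. For $s\le2$ and large fixed $k$, it replaces $m$ by $d$ in the critical order. Strictly between the two critical orders, there is a single density on which the split estimator tends to infinity while the unsplit estimator converges to the correct finite value.

Section 2 reviews earlier work. Sections 3 and 4 define the problem and the estimators. Section 5 states and proves the results, Section 6 evaluates them in an example, and Section 7 lists what remains open.

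**Notation:** Let $v=(x,y,z)$ have blocks of dimensions $d_x,d_y,d_z\ge1$. By symmetry we assume $m=d_x\le d_y$. Put $v_1=v$, $v_2=(x,z)$, $v_3=(y,z)$ and $v_4=z$. Their dimensions are $d_1=d$ and $d_2,d_3,d_4\le d-m$. For a function $g$ of $v$, its marginal in $v_j$ is $g_j$. Integrals are over the unit cube unless indicated. The volume of a set $T$ is $|T|$, and $\mathcal B(v,r)$ is a Euclidean ball. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $s,L,\alpha,k$ and the dimensions. The sample size $N$ is assumed large.

## 2 Related work

Most known rates for conditional information require densities bounded below. Singh and Póczos [2014] obtain $N^{-s/(s+d)}+N^{-1/2}$ for kernel estimators of a variant of conditional Rényi information. Kandasamy et al. [2015] obtain faster rates with influence functions, including for conditional Tsallis information. In their setting the split and leave-one-out estimators have the same rate. With densities bounded below, the benchmark exponent for smooth functionals is $\min\{1/2,4s/(4s+d)\}$ [Birgé and Massart, 1995, Krishnamurthy et al., 2014], and it does not depend on $\alpha$.

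Singh and Póczos [2016] analyze fixed-$k$ estimators of entropies and divergences. Berrett and Samworth [2023] prove efficiency for two-sample functionals. They allow vanishing densities, under integrability conditions that give the parametric rate.

The closest results without a lower bound on the density concern Shannon entropy. For $s\le2$, Han et al. [2020] find the exponent $\min\{1/2,s/(s+d)\}$, and Jiao et al. [2018] show that a fixed-$k$ estimator attains it. These upper bounds extend to Shannon conditional information, which is a signed sum of four entropies. Rényi information has no such decomposition. To our knowledge, the order $\alpha_*$, the exponent (1) and the separation between the split and unsplit estimators are new.

Several tools are borrowed. The lower bounds use moment matching [Lepski et al., 1999, Wu and Yang, 2016], and the instance for the second term of (1) adapts that of Han et al. [2020]. The general upper bound combines an influence function correction with bounded ratio tests in the spirit of Baraud et al. [2017], and with barycentric spanners [Awerbuch and Kleinberg, 2008]. The nearest neighbor variance bound uses the cones of Stone [1977] and the Efron–Stein inequality, as in Biau and Devroye [2015]. Kraskov et al. [2004] stressed the value of linking the length scales used in joint and marginal spaces.

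## 3 Conditional Rényi Information on Hölder Balls

**Definition 1 (Conditional Rényi information).** Let $\gamma=\alpha-1>0$. For a density $p$, put

$$
W_p=\Big(\frac{p_1p_4}{p_2p_3}\Big)^{\gamma},\qquad Q(p)=\int_{\{p>0\}}p\,W_p,\qquad I(p)=\frac1\gamma\log Q(p).
$$

This $Q$ is the quantity $Q_3$ of Póczos and Schneider. By Jensen's inequality, $Q\ge1$. The formula for $Q$ also makes sense for unnormalized functions, and is homogeneous of degree one.

**Definition 2 (Hölder ball).** Let $\ell=\lceil s\rceil-1$. Write $\|f\|_s\le L$ if the derivatives of $f$ of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. Let $\mathcal H$ be the set of densities on $\mathbb R^d$ that vanish outside $[0,1]^d$ and satisfy $\|p\|_s\le L$.

Throughout, $L\ge L_0$, where $L_0$ is a sufficiently large constant depending on $s$ and the dimensions. Marginals and sections of members of $\mathcal H$ obey the same Hölder bound.

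**Definition 3 (Critical orders and scales).** For $\mu\in\{m,d\}$, put

$$
\gamma_\mu=\frac{s+\mu}{s+2\mu},\qquad \kappa_\mu=1-\frac{\gamma}{\gamma_\mu}.
$$

Set $\alpha_*=1+\gamma_m$, $\alpha_\dagger=1+\gamma_d$ and $\kappa=\kappa_m$. Given $\eta\in[1/N,1)$, put

$$
\delta=\delta_1=\eta^{s/(s+d)},\qquad \tau=\delta_2=\delta_3=\delta_4=\eta^{s/(s+d-m)}.
$$

Then $3/2<\alpha_\dagger<\alpha_*<2$. Since $(s+m)(s+d-m)\ge s(s+d)$, we have

$$
\eta\le\tau\le\delta\le\tau^{s/(s+m)},\qquad \kappa=1-2\gamma+\frac{\gamma s}{s+m}<1-\gamma.\tag{2}
$$

When $\eta=1/N$, the three rates in (1) are $N^{-1/2}$, $\delta^{1-\gamma}$ and $\tau^\kappa$.

**Lemma 4.** *Let $f\ge0$ on $\mathbb R^D$ satisfy $\|f\|_s\le2L$.*

*(a) On every cube $T$ of side $r$, $\sup_Tf\lesssim|T|^{-1}\int_Tf+r^s$.*

*(b) $(\sup f)^{1+D/s}\lesssim\int_{\mathbb R^D} f$.*

*(c) If $s\le2$, then on $\mathcal B(v,r)$ the average of $f$ is $f(v)+O(r^s)$, and its supremum is at most $2f(v)+Cr^s$.*

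*Proof.* For (a), replace $f$ by its Taylor polynomial and use the equivalence of norms on polynomials of degree at most $\ell$. For (b), take $r^{s+D}=\int f$ in (a). Part (c) follows from $f\ge0$ and $|f(v+h)+f(v-h)-2f(v)|\lesssim|h|^s$. ∎

Part (b) says that a marginal cannot be very small where the joint density is large. This is the source of the critical order.

**Lemma 5.** *Let $0<\gamma<\gamma_m$ and $p\in\mathcal H$.*

*(a) If $a_1\ge0$, $a_2,a_3>0$, $H\ge1$ and $a_1^{1+\mu/s}\le Ha_3$, then*
$$\frac{a_1}{a_2a_3}\le H\Big(\frac1{a_2}+\frac1{a_3}\Big)^{1/\gamma_\mu}.$$

*(b) Let $w_p=(p/(p_2p_3))^\gamma$. Then $W_p\lesssim w_p\lesssim(1/p_2+1/p_3)^{1-\kappa}$, and every function $e\ge0$ satisfies*
$$\int p\,w_p\,e^\kappa\lesssim\Big(\int pe\Big)^\kappa.$$
*In particular, $\bar Q=\sup_{\mathcal H}Q$ is finite.*

*(c) If $0\le S\le2/\tau$ and $\int pS\le2$, then $N^{-1}\int pS^{2-2\kappa}\lesssim N^{-1}+\tau^{2\kappa}$.*

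*Proof.* In (a), the left side is at most $Ha_2^{-1}a_3^{-\mu/(s+\mu)}$, and $1+\mu/(s+\mu)=1/\gamma_\mu$.

For (b), Lemma 4(b) applied to $x\mapsto p(x,y,z)$ gives $p^{1+m/s}\lesssim p_3$. Now use (a), the bounds $p_4\le L$ and $\int p/p_j\le1$, and Hölder's inequality.

For (c), use $S^{2-2\kappa}\le1+S$ if $\kappa\ge1/2$. Otherwise use $S^{2-2\kappa}\lesssim S\tau^{2\kappa-1}$ and $N\tau\ge1$. ∎

## 4 The Estimation Problem and Three Estimators

We observe i.i.d. points $V^1,\dots,V^N$ with density $p\in\mathcal H$. An estimator is *uniformly consistent* if its error tends to zero in probability, uniformly over those $p\in\mathcal H$ with $I(p)<\infty$. An estimate $\widehat Q$ gives the estimate $\widehat I=\gamma^{-1}\log\max(\widehat Q,1)$, and $|\widehat I-I|\le|\widehat Q-Q|/\gamma$.

**The nearest neighbor estimators.** Take index sets $\mathcal J_1,\dots,\mathcal J_4$. Let $\rho_{j,n}$ be the distance from $V^n_j$ to its $k$th nearest neighbor among $\{V^i_j:i\in\mathcal J_j\setminus n\}$. The estimator of Póczos and Schneider is

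$$
\widehat Q=\frac{B^2}{N}\sum_{n=1}^N\Big(\frac{\hat p_{1,n}\hat p_{4,n}}{\hat p_{2,n}\hat p_{3,n}}\Big)^\gamma,\qquad
\hat p_{j,n}=\frac1{|\mathcal J_j\setminus n|\;|\mathcal B(V_j^n,\rho_{j,n})|},\tag{3}
$$

where $B=\Gamma(k)^2/(\Gamma(k-\gamma)\Gamma(k+\gamma))$. We write $\widehat Q_{\rm split}$ when the sets $\mathcal J_j$ partition the sample into quarters, up to rounding. We write $\widehat Q_{\rm pool}$ when each of them is the whole sample.

**An estimator for arbitrary smoothness.** Let $\alpha<\alpha_*$ and $\eta=\log N/N$. For each $j$, partition $[0,1]^{d_j}$ into cubes $T$ of side $1/\lceil\delta_j^{-1/s}\rceil$, so that $\eta\lesssim\delta_j|T|$.

For $g\in\mathcal H$, take the degree $\ell$ Taylor polynomial of $g_j$ at the center of $T$. Round its coefficients to multiples of $1/N$, and add $C\delta_j$. For suitable $C$, the resulting polynomial $\pi_T(g)$ satisfies

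$$\delta_j\le\pi_T(g)-g_j\lesssim\delta_j\quad\text{on }T.$$

As $j,T,g,g'$ vary, we obtain at most $N^C$ distinct test functions

$$\varphi=\mathbf 1_T\,\frac{\pi_T(g)-\pi_T(g')}{\pi_T(g)+\pi_T(g')},$$

each bounded by one. Let $\mathbb P_N$ be the empirical measure of the first half of the sample, and define

$$
\mathcal C=\Big\{g\in\mathcal H:\ \Big|\mathbb P_N\varphi-\int g\varphi\Big|\le C_0\Big(\sqrt{\eta\textstyle\int g\varphi^2}+\eta\Big)\text{ for all }\varphi\Big\}.
$$

For large $C_0$, Bernstein's inequality shows that $p\in\mathcal C$ with probability at least $1-1/N$.

If $\mathcal C$ is empty, return $1$. Otherwise choose $q\in\mathcal C$, which can be done measurably since $\mathcal H$ is compact in the uniform norm. For $j=2,3,4$, define the envelope $u_j=\max_{g\in\mathcal C}\pi_T(g)$ on each cube $T$. Put

$$
\widehat W=\Big(\frac{q\,u_4}{u_2u_3}\Big)^\gamma,\qquad G=q\widehat W,\qquad
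\phi=(1+\gamma)\widehat W+\gamma\Big(\frac{G_4}{u_4}-\frac{G_2}{u_2}-\frac{G_3}{u_3}\Big).
$$

The estimator $\widehat Q_{\rm env}$ is the average of $\phi$ over the second half of the sample, clipped to $[1,\bar Q]$.

## 5 Minimax and Consistency Results

**Theorem 6 (Lower bounds).** *Let $s>0$.*

*(a) If $1<\alpha<\alpha_*$, then*
$$\inf_{\widehat I}\sup_{p\in\mathcal H}\mathbb E|\widehat I-I(p)|\gtrsim N^{-\theta}/\log^4N.$$

*(b) If $\alpha\ge\alpha_*$, then there is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\widehat I}\ \sup_{p\in\mathcal H,\ I(p)<\infty}\Pr\big(|\widehat I-I(p)|\ge c\big)\ge\tfrac12 .$$

**Theorem 7 (Upper bound).** *If $s>0$ and $1<\alpha<\alpha_*$, then*
$$\sup_{p\in\mathcal H}\mathbb E|\widehat Q_{\rm env}-Q(p)|\lesssim N^{-\theta}\log^2N.$$

**Theorem 8 (The pooled estimator).** *If $s\le2$, $1<\alpha<\alpha_*$ and $k>4/\kappa_m$ is fixed, then*
$$\sup_{p\in\mathcal H}\mathbb E|\widehat Q_{\rm pool}-Q(p)|\lesssim N^{-\theta\min(1,m/s)}\log N.$$

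**Theorem 9 (The split estimator).**

*(a) If $s\le2$, $1<\alpha<\alpha_\dagger$ and $k>4/\kappa_d$ is fixed, then $\sup_{p\in\mathcal H}\mathbb E|\widehat Q_{\rm split}-Q(p)|\to0$.*

*(b) Let $s>0$ and fix any $k\ge1$. If $\alpha_\dagger\le\alpha<\alpha_*$, the split estimator is not uniformly consistent. If $\alpha_\dagger<\alpha<\alpha_*$, there is a fixed $p\in\mathcal H$ for which $Q(p)<\infty$ and $\widehat Q_{\rm split}\to\infty$ in probability.*

### 5.1 Proof of the Lower Bounds

Fix smooth densities $a(x)$ and $b(y)$, supported where all coordinates lie in $[0,1/4]$. Fix a smooth density $\chi(z)$, supported in the unit cube and equal to $1$ on $[1/2,3/4]^{d_z}$. Put $p^0=ab\chi$.

Let $\psi$ be a smooth density on $\mathbb R$ that is positive exactly on $(0,1)$. For a cube $T$, let $\psi_T$ be the tensor power of $\psi$, moved to $T$ without changing its height. Thus $\int\psi_T=|T|$. Sums of such bumps on disjoint cubes have bounded Hölder norm if a cube of side $h$ has coefficient at most $h^s$. This is why our constructions lie in $\mathcal H$ after normalization.

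Put $K=\lceil\log N\rceil$. We use two classical facts.

- If a continuous function $F$ on $[0,1]$ is at uniform distance $\epsilon$ from the polynomials of degree at most $K$, then there are laws $\nu_0,\nu_1$ on $[0,1]$ with the same first $K$ moments and $|\int F\,d\nu_0-\int F\,d\nu_1|=2\epsilon$ [Lepski et al., 1999, Wu and Yang, 2016].
- For $F(u)=u^{1+\gamma}$ with $0<\gamma<1$, this distance is of order $K^{-2-2\gamma}$ [Bernstein, 1938].

**Lemma 10.** *Let $\tilde p_U=\tilde p_0+\sum_TU_Tg_T$ have at most $N$ terms in the sum, where $\tilde p_0,g_T\ge0$, $\int\tilde p_0\ge1$ and $\int g_T=1/N$. Let $p_U$ be its normalization. Under prior $i\in\{0,1\}$, let the $U_T$ be i.i.d. with law $\nu_i$ on $[0,1]$, where $\nu_0,\nu_1$ share their first $K$ moments.*

*Suppose there are numbers $I_0,I_1$ with $\Delta=|I_0-I_1|>0$ such that, under prior $i$, $|I(p_U)-I_i|\le\Delta/4$ with probability tending to one. Then*
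$$\inf_{\widehat I}\sup_U\Pr\big(|\widehat I-I(p_U)|\ge\Delta/4\big)\ge\tfrac12-o(1).$$

*Proof.* Consider a Poisson process of intensity $2N\tilde p_U$. With probability tending to one it has at least $N$ points, and it then supplies $N$ i.i.d. points from $p_U$. The process can be generated from independent counts with laws $\mathrm{Poi}(2U_T)$, without further knowledge of $U$.

Expand $e^{-2u}(2u)^j/j!$ in powers of $u$. Terms of degree at most $K$ have equal means under the two priors. So the two mixture laws of one count are within total variation $\sum_{n>K}4^n/n!=o(1/N)$, and those of the process are within $o(1)$. The claim follows by considering the test that selects the $I_i$ closer to $\widehat I$. ∎

**The marginal term and the critical order.** Here $\gamma>0$ is arbitrary. With $T_0=[0,1]^{d-m}$, the function

$$\Phi(u)=\int_{T_0}(1+u\psi_{T_0})^{-\gamma}$$

decreases from $1$ to $0$. Choose $u_0$ with $\Phi(u_0)\le1/4$, and put $\Lambda=11u_0K^2$.

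No polynomial of degree at most $K$ is within $1/4$ of $\Phi(\Lambda u)$ on $[0,1]$. Such a polynomial would drop by at least $1/4$ between $0$ and $u_0/\Lambda$, whereas Markov's inequality bounds its derivative by $5K^2/2$. Hence we can choose $\nu_0,\nu_1$ under which the means of $\Phi(\Lambda U)$ differ by at least $1/2$.

Set
$$h=N^{-1/(s+d-m)},\qquad t=h^s/\Lambda,\qquad r=t^{1/(s+m)},$$
so that $h/r\to0$. Take order $r^{-m}$ disjoint cubes $A_i\subset[1/2,1]^m$ of side $r$. Let $b_i(y)\in[0,1]$ be a rescaled copy of a fixed smooth bump, supported in the box $A_i\times[1/2,1]^{d_y-m}$ and equal to $1$ on the concentric box with half the side lengths. Then $\int b_i=\beta r^m$ for a constant $\beta>0$.

Inside $\bigcup_i\{b_i=1\}\times[1/2,3/4]^{d_z}$, choose disjoint cubes $T$ of side $h$ with total volume of order one. Define

$$
\xi(y,z)=\Lambda\sum_TU_T\psi_T,\qquad
\tilde p=p^0+t\,a(x)\,\xi(y,z)+r^s\chi(z)\sum_i\psi_{A_i}(x)\,b_i(y).
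$$

The second term is the background and the third is the chain of peaks. All three terms have bounded Hölder norm, and their supports are disjoint. The family has the form required by Lemma 10, because $t\Lambda h^{d-m}=1/N$.

We have $\tilde p_4=\chi\,(1+O(h^s))$ everywhere, and $\tilde p_2=a\chi\,(1+O(h^s))$ where $a>0$. Therefore the first term contributes $1+O(h^s)$ to $Q(\tilde p)$. On the background, $\tilde p_3\ge t\xi$, so it contributes $O(h^s)$. On the $i$th peak,

$$
\tilde p_2=\beta t\chi\psi_{A_i},\qquad \tilde p_3=t\chi b_i(1+\xi),\qquad
\frac{\tilde p\,\tilde p_4}{\tilde p_2\tilde p_3}=\frac{1+O(h^s)}{\beta\,tr^m(1+\xi)}.
$$

Here we used that $\chi b_i=1$ wherever $\xi\neq0$ on this peak. Since $tr^m=t^{1/\gamma_m}$ and $\int\tilde p=1+O(h^s)$, we obtain

$$
\gamma I(p_U)=\log\big(1+\beta^{-\gamma}t^\kappa\,\Sigma\big)+O(h^s),\qquad
\Sigma=\sigma+\sum_T|T|\,\Phi(\Lambda U_T).
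$$

The number $\sigma\asymp1$ is the integral of $\chi\sum_ib_i$ outside the cubes $T$. In particular, every $I(p_U)$ is finite.

The variable $\Sigma$ is of order one and its variance tends to zero. Its means under the two priors differ by at least a positive constant. Also $h^s=o(\min(t^\kappa,1))$, because $\kappa<1$. Thus Lemma 10 applies with $\Delta\asymp\min(t^\kappa,1)$.

For $\kappa\le0$, this proves Theorem 6(b). For $\kappa>0$, it gives a lower bound of order $N^{-s\kappa/(s+d-m)}/\log^2N$.

**The joint term.** Now let $\gamma<\gamma_m$. Choose $\nu_0,\nu_1$ whose moments of order $1+\gamma$ differ by at least $cK^{-4}$. Their common mean $\bar u$ then lies in $[cK^{-4},1]$.

Put $h=N^{-1/(s+d)}$ and $t=h^s$. Place a grid of $\lfloor1/(4h)\rfloor^d$ cubes $T$ of side $h$ in $[1/2,3/4]^d$, and let
$$\tilde p=p^0+t\sum_TU_T\psi_T.$$
Let $U'_T$ and $U''_T$ be the averages of $U$ over the cubes that share the $(x,z)$ projection and the $(y,z)$ projection of $T$, respectively. Since $\psi_T$ is a product, direct integration gives

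$$
Q(p_U)=(1+O(t))\Big(1+A\,t^{1-\gamma}\operatorname*{avg}_T\frac{U_T^{1+\gamma}}{(U'_TU''_T)^\gamma}\Big),
$$

where $A\asymp1$ is deterministic.

Every average here has at least $N^c$ terms. By Hoeffding's inequality, with probability tending to one, all $U'_T$ and $U''_T$ and the average of $U_T^{1+\gamma}$ are within $N^{-c'}$ of their means. On that event,

$$\gamma I(p_U)=t^{1-\gamma}\big(A\bar u^{-2\gamma}\,\mathbb E_{\nu_i}U^{1+\gamma}+O(N^{-c''})\big).$$

Lemma 10 gives a lower bound of order $N^{-s(1-\gamma)/(s+d)}/\log^4N$.

**The parametric term.** Let $a',b'$ be the translates of $a,b$ by $1/2$ in each coordinate. The density $(u\,ab+(1-u)a'b')\chi$ has $Q=u^{1-\gamma}+(1-u)^{1-\gamma}$, whose derivative at $u=1/3$ is nonzero. Le Cam's two-point bound with $u=1/3$ and $u=1/3+N^{-1/2}$ gives a lower bound of order $N^{-1/2}$. This completes the proof of Theorem 6. ∎

### 5.2 Proof of the Upper Bound

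We use the following *spanner property*. A bounded subset of a $D$-dimensional vector space contains at most $D$ elements that generate all its elements with coefficients in $[-2,2]$. To see this, choose from the set a basis of its span whose absolute determinant is at least half the supremum, and apply Cramer's rule.

Because of the clipping, it suffices to condition on a first half-sample for which $p\in\mathcal C$.

**The width of the confidence set.** Let $g,g'\in\mathcal C$ have polynomials $\pi,\pi'$ on a cube $T$, and let $\varphi$ be their test function. Put $\Delta=\int_T(\pi-\pi')\varphi=\int_T(\pi+\pi')\varphi^2$. Then $\int(g+g')\varphi^2\le\Delta$, so the definition of $\mathcal C$ gives $\Delta\lesssim\sqrt{\eta\Delta}+\eta+\delta_j|T|$. Hence

$$
\int_T\frac{(\pi-\pi')^2}{\pi+\pi'}\lesssim\delta_j|T|.\tag{4}
$$

For $j\ge2$, put $e_j=\sup_{g\in\mathcal C}(1-g_j/u_j)^2\le1$. Apply the spanner property to the differences $\pi_T(g)-\pi_T(q)$ with $g\in\mathcal C$. It gives boundedly many $g^i\in\mathcal C$ such that, on $T$,
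$$u_j\sqrt{e_j}\lesssim\tau+\sum_i|\pi_T(g^i)-\pi_T(q)|.$$
The envelope $u_j$ dominates $\tau$, $\pi_T(q)$ and every $\pi_T(g^i)$. So (4) yields

$$\int u_je_j\lesssim\tau.\tag{5}$$

Put $f=p+q$ and $E=(p-q)^2/f\le f$, with $E=0$ where $f=0$. Treating the sets $\{f\le\delta\}$ and $\{f>\delta\}$ separately, (4) with $j=1$ gives

$$\int_TE\lesssim\delta|T|\quad\text{for each cube of the joint grid.}\tag{6}$$

**The bias.** Let $t_j=p_j/u_j$ and $A=(u_4/(u_2u_3))^\gamma$. Then

$$
Q(p)-\int p\phi=\int A\Big[p^{1+\gamma}\Big(\frac{t_4}{t_2t_3}\Big)^\gamma-(1+\gamma)q^\gamma p-\gamma q^{1+\gamma}(t_4-t_2-t_3)\Big].
$$

The bracket is the remainder after linearizing its first term at $(p,t_2,t_3,t_4)=(q,1,1,1)$. If all $t_j\ge1/2$, it is $O(f^\gamma E+f^{1+\gamma}\sum_je_j)$. This is Taylor's theorem when $p/q\in[1/2,2]$, and it follows from $E\asymp f$ otherwise. If some $t_j<1/2$, then $\sum_je_j\ge1/4$, and the integrand is $O(pW_p+Af^{1+\gamma})$.

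Since $u_j\ge p_j,q_j$, we have $Af^{1+\gamma}\lesssim pw_p+qw_q$. Lemma 5(b) and (5) therefore give

$$
\Big|Q(p)-\int p\phi\Big|\lesssim\tau^\kappa+J(\gamma),\qquad J(\gamma)=\int E\Big(\frac f{u_2u_3}\Big)^\gamma.\tag{7}
$$

**Bounding $J$.** Call a point *high* if $f\ge C_1\delta$ there, with $C_1$ chosen below. For a cube $T$ of the joint grid, let $a_T$ and $b_T$ be the suprema of $f/u_2$ and $f/u_3$ over its high points, or zero if there are none. We claim that

$$\sum_T|T|(a_T+b_T)\lesssim\log N.\tag{8}$$

Fix the $(x,z)$ projection $S$ of a cube of the joint grid. Since $\tau\le u_2\lesssim1$, we can divide $S$ into $O(\log N)$ sets $S_t=\{t\le u_2<2t\}$ with $t$ dyadic. Apply the spanner property to the evaluations at points of $S_t$, viewed as functionals on polynomials of degree at most $\ell$. This gives boundedly many points $\zeta_{t,i}\in S_t$.

Let $T=S\times T_y$, $\zeta\in S_t$ and $y\in T_y$. Taylor approximation in $\zeta$, followed by Lemma 4(a) in $y$, gives

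$$
f(\zeta,y)\le2\sum_if(\zeta_{t,i},y)+C\delta\le\frac{C}{|T_y|}\sum_i\int_{T_y}f(\zeta_{t,i},y')\,dy'+C_2\delta.
$$

Take $C_1=2C_2$. At a high point the last term can then be absorbed into the left side. Divide by $u_2(\zeta)\ge t$ and sum over the cubes above $S$ to get

$$
\sum_{T=S\times T_y}|T|\,a_T\lesssim|S|\sum_{t,i}\frac{f_2(\zeta_{t,i})}{t}\lesssim|S|\log N,
$$

where we used $f_2\le2u_2$. Summing over $S$, and arguing symmetrically for $b_T$, proves (8).

Suppose $\gamma\le1/2$, so that $(ab)^\gamma\le1+a+b$ for $a,b\ge0$. By (6) and (8), the high points contribute to $J(\gamma)$ at most
$$C\sum_T\delta|T|\,(a_Tb_T/\delta)^\gamma\lesssim\delta^{1-\gamma}\log N.$$
Since $E\le f$ and $\int f/u_j\le2$, the other points contribute at most
$$C\delta^{1-\gamma}\int(f/u_2)^\gamma(f/u_3)^\gamma\lesssim\delta^{1-\gamma}.$$

Suppose instead that $\gamma>1/2$. Lemmas 4(b) and 5(a) give $f/(u_2u_3)\lesssim\tau^{-1/\gamma_m}$. Using $J(1/2)\lesssim\delta^{1/2}\log N$ and (2),
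$$J(\gamma)\lesssim\tau^{-(\gamma-1/2)/\gamma_m}\,\delta^{1/2}\log N\le\tau^\kappa\log N.$$

**The variance.** By Cauchy–Schwarz, $G_j^2\le q_j\,(q\widehat W^2)_j$. Hence $\int p\phi^2\lesssim\int(p+q)\widehat W^2$. Lemmas 4(b) and 5(a) give $\widehat W\lesssim(1/u_2+1/u_3)^{1-\kappa}$. By Lemma 5(c), the sample average of $\phi$ has variance $O(N^{-1}+\tau^{2\kappa})$.

The total error is $O\big(N^{-1/2}+(\delta^{1-\gamma}+\tau^\kappa)\log N\big)$, which proves Theorem 7. ∎

### 5.3 Proof of Consistency of the Nearest Neighbor Estimators

We prove Theorems 8 and 9(a) together. Take $\mu=m$ for the pooled estimator and $\mu=d$ for the split one. Let $\eta=1/N$ and $h_j=\delta_j^{1/s}$, so that $Nh_j^{s+d_j}\ge1$. Put $\omega=\max(\gamma,1-\gamma)$, which exceeds $\kappa$.

Fix $n$, write $v=V^n$, and suppress the index $n$. Let $n_j=|\mathcal J_j\setminus n|$. Let $\bar p_j$ be the average of $p_j$ over $\mathcal B(v_j,\rho_j)$, and let $M_j$ be $n_j$ times the probability of that ball. Then $\hat p_j=\bar p_j/M_j$, and (3) is the average over $n$ of

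$$
F=R\Big(\frac{\bar p_1\bar p_4}{\bar p_2\bar p_3}\Big)^\gamma,\qquad R=B^2\Big(\frac{M_2M_3}{M_1M_4}\Big)^\gamma.
$$

Given $v$, the variable $M_j/n_j$ has law $\mathrm{Beta}(k,n_j-k+1)$. Therefore

$$\mathbb E[M_j^a\mid v]=\Gamma(k+a)/\Gamma(k)+O(1/N)\quad\text{for fixed }a>-k.\tag{9}$$

Put $H=1+\sum_jM_j$ and $\Xi=(H^2/(M_1M_4))^\gamma$, so that $R\lesssim\Xi$. Whatever the dependence among the $M_j$, Hölder's inequality gives

$$\mathbb E[\Xi^aH^b\mid v]\lesssim1\quad\text{for fixed }a,b\ge0\text{ with }2a\gamma<k.\tag{10}$$

**Step 1: two deterministic inequalities.** We claim that

$$|\bar p_j-p_j|\lesssim H\delta_j,\qquad \bar p_1^{\,1+\mu/s}\lesssim H\hat p_3.\tag{11}$$

If $\rho_j\le h_j$, the first inequality is Lemma 4(c). Otherwise the averages of $p_j$ over the balls of radii $\rho_j$ and $h_j$ are both $O(M_j\delta_j)$. Then $\bar p_j$ and $p_j$ are both $O(H\delta_j)$.

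For the second inequality, put $u=\bar p_1$ and $r=(\epsilon u)^{1/s}$, where $\epsilon$ is a small constant. There are three cases.

- *Both $\rho_1$ and $\rho_3$ are at most $r$.* By Lemma 4(c), the average of $p(x,\cdot)$ over $\mathcal B(v_3,\rho_3)$ is at least $u/2$. Lemma 4(b) and Jensen's inequality give $\bar p_3\gtrsim u^{1+m/s}\gtrsim u^{1+\mu/s}$.
- *One of them exceeds $r$, and the sample is pooled.* Projection decreases distances, so $\rho_3\le\rho_1$, and thus $\rho_1>r$. Hence $1/\hat p_3\lesssim N\rho_1^{d-m}\lesssim M_1/(ur^m)$.
- *One of them exceeds $r$, and the sample is split.* If $\rho_1>r$, then $M_1\gtrsim Nur^d$. If $\rho_1\le r<\rho_3$, then $M_3\ge n_3\int_{\mathcal B(v,r)}p\gtrsim Nur^d$. Either way $u^{1+d/s}\lesssim H/N\lesssim H\hat p_3$, because $\rho_3\le\sqrt d$.

This proves (11). The last two cases account for the difference between the two critical orders.

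By (11) and Lemma 5(a),

$$F\lesssim\Xi\,S^{1-\kappa_\mu},\qquad S=1/\hat p_2+1/\hat p_3.\tag{12}$$

Moreover, $\mathbb ES\lesssim1$. Indeed, consider the $n_j+1$ exchangeable points indexed by $\mathcal J_j\cup\{n\}$. Around each, draw the open ball of half its $k$th neighbor distance. No point lies in more than $k$ of these balls, so their total volume is bounded.

**Step 2: replacing averages by values.** Define
$$\mathcal D=\{\min_{j\ge2}p_j\ge\tau\},\qquad W=W_p\mathbf 1_{\mathcal D},\qquad e=\min\Big(1,\sum_{j\ge2}\frac{\tau}{p_j}\Big).$$
Then $\int pe\le3\tau$, and $e=1$ outside $\mathcal D$. Lemma 5(b) gives

$$\int pW_p\,e^\omega\lesssim\tau^\kappa,\qquad 0\le Q(p)-\int pW\lesssim\tau^\kappa.\tag{13}$$

Also define $Y=\delta^\omega(p+\delta)^{\gamma-\omega}(p_2p_3)^{-\gamma}\mathbf 1_{\mathcal D}$. If $\gamma\le1/2$, then $pY\le\delta^{1-\gamma}(p/p_2)^\gamma(p/p_3)^\gamma$. If $\gamma>1/2$, then $pY\le\delta^\gamma\tau^{1-2\gamma}p/\sqrt{p_2p_3}$. By Hölder's inequality and (2),

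$$\int pY\le\delta^{1-\gamma}+\tau^\kappa.\tag{14}$$

Let $\mathcal E$ be the event $\{\min_{j\ge2}p_j\le C_3H\tau\}$, with $C_3$ large. Then $\mathbf 1_{\mathcal E}\lesssim He$. By (10), (12) and Hölder's inequality,

$$\mathbb E[F\mathbf 1_{\mathcal E}]\lesssim\big(\mathbb E[\Xi^{1/\kappa_\mu}He]\big)^{\kappa_\mu}\lesssim\tau^{\kappa_\mu}.$$

By (10) and (13), $\mathbb E[RW\mathbf 1_{\mathcal E}]\lesssim\tau^\kappa$.

Off $\mathcal E$, we have $v\in\mathcal D$, and (11) gives $|\bar p_j/p_j-1|\le\min(1/2,CHe)$ for $j\ge2$. It also gives $|\bar p_1^\gamma-p^\gamma|\lesssim H\delta(p+\delta)^{\gamma-1}$. Hence $|F-RW|\lesssim RH(We+Y)$ there. Altogether,

$$\mathbb E|F-RW|\lesssim\delta^{1-\gamma}+\tau^{\kappa_\mu}.\tag{15}$$

**Step 3: the mean of $R$.** For the split estimator the $M_j$ are independent given $v$, so (9) gives $\mathbb E[R\mid v]=1+O(1/N)$.

For the pooled estimator, put
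$$\lambda=2\log N,\qquad \varepsilon=e+\frac{\delta}{p+\delta},\qquad \beta=\min(1,m/s).$$
We claim that, given $v$, the law of $(M_1,\dots,M_4)$ is within total variation $C\lambda\varepsilon^\beta$ of the product of its marginals.

We may assume that $\lambda\varepsilon$ is smaller than a suitable constant. Then every $p_j$ exceeds a large multiple of $\lambda\delta_j$. Let $\mathcal B_j$ be the ball around $v_j$ of probability $\lambda/(N-1)$. By Lemma 4(c), its radius $r_j$ satisfies $r_j\le h_j$ and $Np_jr_j^{d_j}\asymp\lambda$.

Fix $i<j$. Let $v_l$ consist of the coordinates that occur in $v_i$ or $v_j$. Thus $l=1$ for the pair $(2,3)$, and $l=i$ otherwise. The $D=d_l-d_j\ge m$ coordinates of $v_l$ outside $v_j$ all belong to $v_i$, and $r_i,r_j\le h_l$. For a new sample point $V$, Lemma 4(c) and then Lemma 4(b) give

$$
N\Pr(V_i\in\mathcal B_i,\ V_j\in\mathcal B_j)\lesssim Np_l\,r_j^{d_j}h_l^{D}\lesssim\lambda\frac{p_l}{p_j}h_l^D\lesssim\lambda\Big(\frac{\delta_l}{p_l}\Big)^{D/s}\lesssim\lambda\varepsilon^\beta.\tag{16}
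$$

For each of the other $N-1$ sample points $V$, record the four numbers
$$\min\Big\{\lambda,\ (N-1)\int_{\mathcal B(v_j,|V_j-v_j|)}p_j\Big\},\qquad j=1,\dots,4.$$
Call a coordinate active if it is below $\lambda$. Two laws for such a record with the same marginals differ in total variation by at most a constant times the sum of their probabilities of having two or more active coordinates. This is because the marginals and the part of the law with several active coordinates determine the rest by subtraction.

By (16), making the coordinates independent in all records therefore costs $O(\lambda\varepsilon^\beta+\lambda^2/N)$. The $k$th smallest $j$th coordinate is $\min(M_j,\lambda)$, and $\Pr(M_j\ge\lambda\mid v)\le1/N$. Since $\varepsilon\gtrsim\delta$, the claim follows.

By (10), $R$ has a bounded moment of order $1/(1-\omega)$ under both laws. A maximal coupling and Hölder's inequality give $|\mathbb E[R\mid v]-1|\lesssim\lambda\varepsilon^{\beta\omega}$. Since $W\varepsilon^\omega\lesssim We^\omega+Y$ and $\int pW\lesssim1$, Jensen's inequality with (13) and (14) yields

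$$\Big|\mathbb E[RW]-\int pW\Big|\lesssim(\delta^{1-\gamma}+\tau^\kappa)^{\beta}\log N.\tag{17}$$

**Step 4: the variance.** Let $\Sigma=N^{-1}\sum_nR_nW(V^n)$. Delete the point $V^i$, keeping the normalizing constants. For $n\ne i$, the factor $R_n$ changes only if $i$ is one of the $k$ neighbors of $n$ in one of the four searches. Both its old and new values are at most $R_n^+$, which is defined with $(k+1)$st neighbors in the numerator.

Let $\Delta$ be the maximum over $i$ of the number of such $n$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$\operatorname{Var}\Sigma\le\frac{1+4k}{N^2}\,\mathbb E\Big[(1+\Delta)\sum_n\big(R_n^+W(V^n)\big)^2\Big].$$

Cover $\mathbb R^{d_j}$ by boundedly many cones with apex $V^i_j$ and angular diameter below $60^\circ$. If a point in a cone has $i$ among its $k$ neighbors, then fewer than $k$ points of $\mathcal J_j\setminus i$ in that cone are closer to the apex. Hence $\Delta\lesssim1$ for the pooled estimator.

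For the split estimator, the labels of the other points are uniformly random given their locations. So for any fixed $A$, we have $\Delta\le C_A\log N$ outside an event of probability $N^{-A}$. That event is negligible, since $\Delta\le N$, $W\lesssim N$, and $R_n^+$ has a bounded conditional moment of some order above two.

Finally, Lemma 5(b,c), with $S=(1/p_2+1/p_3)\mathbf 1_{\mathcal D}$, gives
$$\operatorname{Var}\Sigma\lesssim(N^{-1}+\tau^{2\kappa})\log N.$$
Together with (13), (15) and Step 3, this proves Theorems 8 and 9(a). ∎

### 5.4 Proof of Divergence of the Split Estimator

For each level $i\ge i_0$, take $i$ cubes of side $\epsilon_i=2^{-i/(s+d)}$. Number all cubes $l=1,2,\dots$ in order of level. Put the lower corner of cube $l$ at the point whose coordinates all equal $1/2+1/(8l)$.

A cube of level $i$ has $l\le i^2$. So for large $i_0$, all cubes lie in $[1/2,3/4]^d$, and in every coordinate a cube of level $i$ is at distance at least $ci^{-4}$ from the others. Let

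$$p\ \propto\ p^0+\sum_{i\ge i_0}\ \sum_{T\text{ of level }i}\epsilon_i^s\,\psi_T.$$

Then $p\in\mathcal H$, and $Q(p)<\infty$ by Lemma 5(b).

Given $N$, take $i=\lceil\log_2N\rceil$. Each cube of level $i$ has probability of order $1/N$. Call it *unbalanced* if it contains at least $k+1$ points indexed by $\mathcal J_1$ and none indexed by $\mathcal J_2\cup\mathcal J_3$. For any fixed number of these cubes, the counts are asymptotically independent Poisson variables with means of order one. The number of cubes tends to infinity, so one of them is unbalanced with probability tending to one.

Without looking at the fourth subsample, choose a point of $\mathcal J_1$ in an unbalanced cube. At this point,

$$\hat p_1\gtrsim\frac1{N\epsilon_i^d}\asymp N^{-s/(s+d)},\qquad \hat p_2,\hat p_3\lesssim\frac{i^{4d}}N.$$

Also $\hat p_4\ge1/i$ with probability tending to one, because $p_4\gtrsim1$ on $[1/2,3/4]^{d_z}$. This one summand of (3) gives

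$$\widehat Q_{\rm split}\gtrsim\frac{N^{-1+\gamma(2-s/(s+d))}}{\log^CN}=\frac{N^{\gamma/\gamma_d-1}}{\log^CN},$$

which tends to infinity when $\gamma>\gamma_d$.

For $\gamma=\gamma_d$, use instead a single cube of side $h=N^{-1/(s+d)}$ with coefficient $h^s$. Fix a small $\epsilon>0$. With probability bounded away from zero, the cube is unbalanced, its central subcube of side $\epsilon h$ contains $k+1$ points of $\mathcal J_1$, and $\hat p_4\ge c$ at the first of them. Then $\widehat Q_{\rm split}\gtrsim\epsilon^{-d\gamma}$, which exceeds $2\bar Q$ when $\epsilon$ is small. This proves Theorem 9(b). ∎

## 6 A Worked Example

Let $X,Y,Z$ be scalar and let the density be Lipschitz, so that $s=m=1$ and $d=3$. Then $\alpha_\dagger=11/7$ and $\alpha_*=5/3$. For sufficiently large fixed $k$, the theorems give the following.

| Order | Minimax exponent | Pooled estimator | Split estimator |
|---|---|---|---|
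| $1<\alpha\le4/3$ | $(2-\alpha)/4$ | attains it | uniformly consistent |
| $4/3<\alpha<11/7$ | $(5-3\alpha)/6$ | attains it | uniformly consistent |
| $11/7\le\alpha<5/3$ | $(5-3\alpha)/6$ | attains it | not uniformly consistent |

For $\alpha\ge5/3$, no estimator is uniformly consistent. At $\alpha=1.6$, the pooled error is $O(N^{-1/30}\log N)$. On the density of Section 5.4, the split estimate grows at least like $N^{1/20}$, up to logarithms. These exponents are small, so the separation may be hard to see at moderate sample sizes.

## 7 Discussion and Conclusion

For every smoothness and every order above one, we have determined whether conditional Rényi information is uniformly estimable over $\mathcal H$, and with which exponent. Conditioning does not move the critical order $\alpha_*$, but it has two other effects. First, the third term of (1) is below the second exactly when $\alpha>1+\frac{s+m}{2s+d+m}$, and this threshold tends to $1$ as $d_z$ grows. Second, $\alpha_\dagger$ decreases to $3/2$, so splitting loses a growing range of orders.

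The proofs of Theorems 6 and 7 also apply when $d_z=0$, with $\chi=p_4=u_4=1$. They therefore give the minimax exponent for unconditional Rényi information too.

Several questions remain. Our upper and lower bounds differ by a power of $\log N$. The envelope estimator needs $s$ and $L$ and is not meant for practical computation. The pooled estimator needs neither, but our sufficient value of $k$ grows as $\alpha$ approaches $\alpha_*$. We have proved that it attains the minimax exponent only for $s\le\min(2,m)$.

## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

S. N. Bernstein. Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.*, 2, 1938.

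T. B. Berrett and R. J. Samworth. Efficient functional estimation and the super-oracle phenomenon. *Annals of Statistics*, 51, 2023. arXiv:1904.09347.

G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23, 1995.

Y. Han, J. Jiao, T. Weissman, and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, 48, 2020. arXiv:1711.02141.

J. Jiao, W. Gao, and Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. In *NeurIPS*, 2018. arXiv:1711.08824.

K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman, and J. Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. In *NIPS*, 2015. arXiv:1411.4342.

A. Kraskov, H. Stögbauer, and P. Grassberger. Estimating mutual information. *Physical Review E*, 69, 2004.

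A. Krishnamurthy, K. Kandasamy, B. Póczos, and L. Wasserman. Nonparametric estimation of Rényi divergence and friends. In *ICML*, 2014. arXiv:1402.2966.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

B. Póczos and J. Schneider. Nonparametric estimation of conditional information and divergences. In *AISTATS*, 2012.

S. Singh and B. Póczos. Exponential concentration of a density functional estimator. In *NIPS*, 2014. arXiv:1603.08584.

S. Singh and B. Póczos. Finite-sample analysis of fixed-k nearest neighbor density functional estimators. In *NIPS*, 2016. arXiv:1606.01554.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.
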